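# A TWO-SCALE DECOMPOSITION ALGORITHM FOR OPTIMAL CONTROL PROBLEMS WHOSE REACHABLE SETS ARE ZONOIDS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION.

Meyer and Polak [1] reduced several optimal control problems to finding the least $\lambda$ for which a reachable set $R(\lambda)$ meets a target $T$. Their algorithm descends from those of Frank and Wolfe [2] and Gilbert [3], and explores $R(\lambda)$ by maximizing linear functions over it. We refer to one such maximization as a *call*. Their main result [1, Theorems 5 and 6] is that the terminal error tends to zero and that the optimal $\lambda$ is recovered in the limit.

Methods of this type reach an error $\varepsilon$ in $O(\varepsilon^{-2})$ calls, independently of the dimension; see [4]. For general convex sets this order is optimal, even with randomization [5]. Better bounds are known in terms of the curvature of the sets [6], [7], the facial geometry of a polytope [8], or the dimension [9]. The entropy bounds of [10] concern unrestricted linear combinations, which need not be reachable. If the input-to-state map and its adjoint may be applied to arbitrary vectors, accelerated gradient methods [11] need $O(\varepsilon^{-1})$ steps. With that stronger access, exponents below one are known for matrix games [12].

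This paper treats reachable sets in $\mathbb R^n$ which are zonoids, that is, limits of sums of segments, with a known bound $\ell$ on the total half-length of the segments. We give a randomized algorithm whose expected number of calls is, up to logarithmic factors,

$$O\big((\ell/\varepsilon)^{9/10}\big).$$

The bound is independent of $n$ and requires no curvature, interior point or controllability. It applies to the minimum-time problems of [1] and, after one coordinate is added, to the minimum-energy and minimum-fuel problems. We know of no published dimension-free bound on calls better than $O(\varepsilon^{-2})$ for this class. We also prove that the exponent cannot be less than $2/3$.

Only calls are counted. The target is treated as known, and the auxiliary convex programs are assumed to be solved exactly. The returned level may exceed the optimal one by a prescribed tolerance, which enters the bound logarithmically.

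Several ingredients are borrowed. Directions are chosen by an inscribed ellipsoid rule [13], with the Gaussian objective of confidence-weighted learning [14], and are analyzed through a determinant as in [15]. They are answered by dual line searches, as in Bregman's method [16]. Smoothing by perturbation is familiar from [17], [18], and the use of exponential tails from [19]. The new step is to smooth at two scales, so that about $k$ calls reduce the typical distance between successive answers by a factor $k^2$.

## II. GEOMETRIC PROBLEM AND PRELIMINARIES.

**Problem 1.** Let $T\subset\mathbb R^n$ be convex and compact, and let $\Lambda\subset\mathbb R$ be compact. Let $R(\lambda)$, $\lambda\in\Lambda$, be an increasing, upper semicontinuous family of nonempty convex compact sets, at least one of which meets $T$. Find the least $\hat\lambda$ for which $R(\hat\lambda)$ meets $T$, and a point of the intersection.

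The minimum exists by [1, Theorem 1].

**Definition 1.** A *call* specifies $\lambda$ and $s\in\mathbb R^n$ and returns a *contact point*, that is, any maximizer of $\langle s,\cdot\rangle$ over $R(\lambda)$. An *$(\varepsilon,\delta)$-solution* consists of $\lambda^-,\lambda^+\in\Lambda$, $x\in T$ and $y\in R(\lambda^+)$ such that

$$\lambda^-\le\hat\lambda,\qquad 0\le\lambda^+-\lambda^-\le\delta,\qquad \|x-y\|\le\varepsilon .$$

**Definition 2.** A *zonoid* is a set

$$R=\Big\{c+\int u(g)\,g\,d\nu(g)\ :\ u\text{ measurable},\ |u|\le1\Big\},$$

where $\nu$ is a finite measure on the unit sphere. Its *length* is the total mass of $\nu$.

The support function of $R$ is $h(s)=\langle c,s\rangle+\int|\langle g,s\rangle|\,d\nu$. A function $u$ representing a contact point for $s$ satisfies $u(g)\langle g,s\rangle=|\langle g,s\rangle|$ almost everywhere.

In Sections II and III we fix a zonoid $R$ of length at most $\ell$. Throughout, $0<\varepsilon\le\ell$ and $L=1+\log(\ell/\varepsilon)$. The letter $C$ denotes absolute constants, and $\|\cdot\|_F$ is the Frobenius norm.

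**Definition 3.** Let $y_0,\dots,y_t\in R$ have a convex hull whose distance from $T$ exceeds $\varepsilon$. Write $\bar y=(y-y_0,\ell)\in\mathbb R^{n+1}$, and let

$$K=\{\mu\in\mathbb R^{n+1}:\langle\mu,\bar x\rangle\ge0\text{ whenever }\operatorname{dist}(x,T)\le\varepsilon/2\}.$$

Let $\Psi_t$ be the minimum of

$$\Psi(\mu,A)=\tfrac12\|\mu\|^2+\tfrac12\big(\|A\|_F^2-n-1\big)-\log|\det A|$$

over $\mu\in K$ and invertible matrices $A$, subject to

$$\langle\mu,\bar y_j\rangle+\|A\bar y_j\|\le0,\qquad 0\le j\le t. \tag{1}$$

The *search direction* $z$ is the vector of the first $n$ coordinates of the optimal $\mu$, scaled to unit norm. Put $\beta=\min_{x\in T}\langle z,x\rangle$. A next point $y_{t+1}$ is a *cut* if $\langle z,y_{t+1}\rangle\ge\beta-\varepsilon/2$.

**Remark.** Only $A^TA$ matters, so $A$ may be taken symmetric positive definite. The program is then convex, and $\Psi$ is nonnegative with compact sublevel sets. By separation there is a unit vector $e$ with $\min_T\langle e,\cdot\rangle>\max_j\langle e,y_j\rangle+\varepsilon$. Put $\mu^*=(e,\zeta)$, where $\zeta\ell=-\max_j\langle e,y_j-y_0\rangle-\varepsilon/2$. Since $R$ has diameter at most $2\ell$,

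$$\mu^*\in K,\qquad\|\mu^*\|^2\le8,\qquad\langle\mu^*,\bar y_j\rangle\le-\varepsilon/2. \tag{2}$$

Large multiples of $\mu^*$ satisfy (1) strictly, so the minimum exists. The first $n$ coordinates of a feasible $\mu$ cannot all vanish, for then $\mu\in K$ would give $\langle\mu,\bar y_0\rangle\ge0$. Finally, $\mu\in K$ implies that every cut satisfies $\langle\mu,\bar y_{t+1}\rangle\ge0$ for the optimal $\mu$.

**Lemma 1.** If $y_{t+1}$ is a cut and $\Psi_{t+1}$ is defined, then $\Psi_{t+1}\ge\Psi_t+1/50$.

*Proof.* Let $(\mu,A)$ be optimal at time $t$, with $A$ positive definite. By polar decomposition, an optimal pair at time $t+1$ can be written $(\mu+A\xi,(I+X)A)$, with $X$ symmetric and $I+X$ positive definite. Put $e_j=A\bar y_j/\|A\bar y_j\|$.

In the variables $(\xi,X)$, the program at time $t$ is convex, satisfies Slater's condition, and is solved by $(0,0)$. Hence there are multipliers $m_j\ge0$, $j\le t$, vanishing on inactive constraints, such that

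$$A^2+\sum m_je_je_j^T=I,\qquad\langle\mu,A\xi\rangle+\sum m_j\langle\xi,e_j\rangle\ge0. \tag{3}$$

Put $r_j=-\langle\xi,e_j\rangle-\langle e_j,Xe_j\rangle$. For an active $j$, feasibility of the new pair gives $\langle\xi,e_j\rangle-1+\|(I+X)e_j\|\le0$, so $r_j\ge0$. Expanding $\Psi$ and using (3), we obtain

$$\Psi_{t+1}-\Psi_t\ge\tfrac12\|A\xi\|^2+\sum m_jr_j+\big[\operatorname{tr}X-\log\det(I+X)\big]. \tag{4}$$

All three terms are nonnegative. By (3) and the Cauchy–Schwarz inequality,

$$\|\xi\|^2=\|A\xi\|^2-\sum m_j\langle\xi,e_j\rangle\big(r_j+\langle e_j,Xe_j\rangle\big)\le\|\xi\|\Big(\|A\xi\|+\sum m_jr_j+\|X\|_F\Big).$$

Since $y_{t+1}$ is a cut, $\langle\xi,e_{t+1}\rangle+\|(I+X)e_{t+1}\|\le0$, whence $1\le\|\xi\|+\|X\|_F$. Therefore

$$1\le\|A\xi\|+\sum m_jr_j+2\|X\|_F. \tag{5}$$

Now $x-\log(1+x)\ge\frac14\min(x^2,1)$ for $x>-1$. If the left side of (4) were below $1/50$, the right side of (5) would be at most $0.2+0.02+2\sqrt{0.08}<1$. ∎

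The next lemma shows that slowly changing cuts must approach the target quickly.

**Lemma 2.** Let $M=\lceil8800L\rceil\le N$, and let the convex hull of $y_0,\dots,y_N\in R$ be at distance greater than $\varepsilon$ from $T$. Suppose that $G\subset\{1,\dots,N\}$ omits at most $N/M$ indices, and that for each $t\in G$ the point $y_t$ is a cut and $y_t-y_{t-1}=\int w_t(g)g\,d\nu$. Then, for every measurable $\omega$ bounded below by a positive constant,

$$N^3\varepsilon^2\le CL^3\Big(\int\frac{d\nu}\omega\Big)\sum_{t\in G}\int\omega w_t^2\,d\nu. \tag{6}$$

*Proof.* Denote the integral in parentheses by $Z$ and the sum by $Q$. Put

$$H=I+\frac{3200}{N\varepsilon^2}\sum_{j=0}^N\bar y_j\bar y_j^T .$$

By (2), the pair $(\sqrt{N/800}\,\mu^*,H^{-1/2})$ is feasible at time $N$. Thus $\Psi_N\le N/200+\frac12\log\det H$. The values $\Psi_t$ are nondecreasing and there are at least $N/2$ cuts, so Lemma 1 gives $\Psi_N\ge N/100$. Hence

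$$N\le100\log\det H. \tag{7}$$

The matrix $\int gg^Td\nu/\omega$ has trace $Z$. Let $W$ be spanned by its $\min(n,\lfloor N/M\rfloor)$ leading eigenvectors and by the vectors $y_t-y_0$ for which $t\notin G$ or $M$ divides $t$. Then $\dim W\le3N/M$. If $\Pi$ is the projection onto $W^\perp$, Cauchy–Schwarz gives

$$\|\Pi(y_t-y_{t-1})\|^2\le\frac{MZ}N\int\omega w_t^2\,d\nu,\qquad t\in G.$$

Each $\Pi(y_t-y_0)$ is a sum of at most $M$ such increments, and each increment is used at most $M$ times. Thus $\sum_t\|\Pi(y_t-y_0)\|^2\le M^3ZQ/N$.

Apply Hadamard's inequality to $H$ in an orthonormal basis adapted to $W\times\mathbb R$, a space of dimension at most $4N/M$. Every diagonal entry is at most $1+32000\ell^2/\varepsilon^2\le e^{11L}$. Using $\log(1+x)\le x$ on the orthogonal complement, we get

$$\log\det H\le\frac{44LN}M+\frac{3200M^3ZQ}{N^2\varepsilon^2}.$$

The first term is at most $N/200$, so (7) implies (6). ∎

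**Definition 4.** For an integer $k\ge3$, put

$$p_i=\frac1{2k+1}\Big(\frac k{k+1}\Big)^{|i|},\qquad i\in\mathbb Z.$$

These weights sum to one, and $\sum p_i|i|/k\le2$. Let $i_0$ be the least nonnegative integer for which $p_\infty=\sum_{|i|>i_0}p_i\le\varepsilon/(8\ell)$. Then $i_0\le CkL$. Define

$$\phi(x)=\sum_{|i|\le i_0}p_i|x+i/k|,\qquad\gamma(x,\eta)=|\eta|-\phi(x+\eta)+\phi(x)\ge0 .$$

Let $\chi(x)=1$ if $x$ is within $k^{-3}$ of the lattice $\mathbb Z/k$, and $\chi(x)=0$ otherwise.

**Lemma 3.** Let $u\in\partial\phi(x)$ and $u'\in\partial\phi(x')$. Then:

(i) $\gamma(x,\eta)\ge(1-1/k)\gamma(x',\eta)$ for all $\eta$, provided $|x-x'|\le1/k$;

(ii) $(u-u')^2\le4k\,\gamma(x,x'-x)+2k^{-2}\chi(x)$;

(iii) $(u-u')^2\le4[\phi(x)-\phi(x')-u'(x-x')]+2k^{-2}$.

*Proof.* The function $\psi=1-\phi'$ is a positive nonincreasing step function. At $i/k$, for $|i|\le i_0$, it drops by $2p_i\le1/k$ to the value $2\sum_{j>i}p_j\ge2kp_i$. Thus each jump is at most $1/k$, and also at most $1/k$ times the value of $\psi$ on either side. For $\eta\ge0$ we have $\gamma(x,\eta)=\int_x^{x+\eta}\psi$. Since $\phi$ is even, it suffices to treat $\eta\ge0$ in (i) and $x'\ge x$ in (ii).

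(i) At almost every point, a translation by at most $1/k$ changes $\psi$ by a factor of at most $1+1/k$. Integrate this inequality.

(ii) Let $J_1,J_2,\dots$ be the jumps, possibly zero, at the successive lattice points of $[x,x']$. Then $|u-u'|\le\sum J_i$. Write $\gamma=\gamma(x,x'-x)$. For $i\ge2$, the jump $J_i$ is at most the integral of $\psi$ over the preceding lattice interval. Hence $\sum_{i\ge2}J_i\le\min(\gamma,2)$. If $\chi(x)=1$, use $J_1^2\le k^{-2}$. If $\chi(x)=0$, integration up to the first lattice point gives $\gamma\ge k^{-2}J_1$, so $J_1^2\le k\gamma$. In both cases $(u-u')^2\le(2k+4)\gamma+2k^{-2}\chi(x)$.

(iii) Subgradients at points a distance $r$ apart differ by at most $r+1/k$. We may suppose that $m=|u-u'|-1/k>0$, and then $|x-x'|\ge m$. The bracket equals the integral of $|\phi'-u'|$ between $x$ and $x'$. At distance $r$ from $x$ the integrand is at least $m-r$. So the bracket is at least $m^2/2$, and (iii) follows. ∎

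**Definition 5.** Let $d$ be a standard Gaussian vector in $\mathbb R^n$, and define

$$F(s)=\sum_{|i|\le i_0}p_i\,h(s+id/k)+p_\infty\langle c,s\rangle .$$

Let $f(s)$ be the corresponding convex combination of $c$ and of the contact points returned for the vectors $s+id/k$.

With probability one, $\langle g,d\rangle\ne0$ for $\nu$-almost every $g$. Then $c$ is the midpoint of the contact points for $d$ and $-d$. Thus $F(s)$ and $f(s)\in R\cap\partial F(s)$ are obtained with $CkL$ calls.

Replacing $g$ by $-g$ where necessary, we may assume that $a(g)=\langle g,d\rangle>0$. Writing $s_g=\langle g,s\rangle/a(g)$, we have

$$F(s)=\langle c,s\rangle+\int a\,\phi(s_g)\,d\nu,\qquad f(s)=c+\int u(g)g\,d\nu\quad\text{with }u(g)\in\partial\phi(s_g). \tag{8}$$

Convexity gives $F(s)\ge(1-p_\infty)h(s)+p_\infty\langle c,s\rangle$. Consequently

$$F(s)\ge h(s)-\frac\varepsilon8\|s\|,\qquad F(0)\le2\int a\,d\nu. \tag{9}$$

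## III. ALGORITHM FOR A SINGLE REACHABLE SET.

Let $C_0$ be a sufficiently large absolute constant, and put

$$k=\big\lceil C_0(L^2\ell/\varepsilon)^{1/10}\big\rceil,\qquad N=k^8,\qquad\alpha=2/k,\qquad\kappa=k^{-5}.$$

The algorithm makes trials of at most $N$ iterations, and divides each trial into stages. In a stage with base point $s'$ it works with

$$\Phi(\Delta)=(1-\alpha)\big[F(s'+\Delta)-F(s')\big]+\alpha\kappa\big[F(\Delta/\kappa)-F(0)\big],$$

$$y(\Delta)=(1-\alpha)f(s'+\Delta)+\alpha f(\Delta/\kappa)\in R\cap\partial\Phi(\Delta).$$

The second term of $y$ has little weight but reacts quickly. It will keep the first term nearly constant during a stage.

**Algorithm 1.**

*Step 0 (new trial):* Draw $d$ and compute $c$. Set $y_0=c$, $s=0$, $b=0$ and $t=0$.

*Step 1 (new stage):* Draw $\theta$ uniformly from $[0,1]$. Set $s'=s+\theta d/k$, $\Delta=0$ and $P_0=F(s)-b$.

*Step 2:* If there are $x\in T$ and $y\in\operatorname{conv}\{y_0,\dots,y_t\}$ with $\|x-y\|\le\varepsilon$, return them. Otherwise, if $t=N$, go to Step 0. Otherwise compute $z$ and $\beta$ from Definition 3.

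*Step 3:* Say that $\tau\ge0$ *passes* if the computed point $y(\Delta+\tau z)$ is a cut. If $0$ passes, set $\tau^-=\tau=0$. Otherwise, if $\ell/\varepsilon$ fails, set $\tau^-=\tau=\ell/\varepsilon$. Otherwise bisect $[0,\ell/\varepsilon]$ to obtain a failing $\tau^-$ and a passing $\tau$ with $0<\tau-\tau^-\le1/N$.

*Step 4:* Let $y_{t+1}$ be the point computed at $\tau$. Increase $t$ by $1$, $\Delta$ by $\tau z$, and $b$ by $\tau(\beta-\varepsilon/8)$. Set $P=F(s+\Delta)-b$. If $P<0$, return "disjoint".

*Step 5:* If $P\le P_0-\alpha\kappa\ell$, or if the stage has had $k^2$ iterations, replace $s$ by $s+\Delta$ and go to Step 1. Otherwise go to Step 2.

For the analysis, define

$$D(\Delta,\Delta')=\Phi(\Delta)-\Phi(\Delta')+\langle y(\Delta'),\Delta'-\Delta\rangle\ge0.$$

For an iteration $t$ starting at $\Delta$, put

$$D_t=D(\Delta,\Delta+\tau^-z)+D(\Delta+\tau^-z,\Delta+\tau z),$$

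using the subgradients computed in Step 3. Also put

$$\Gamma(s,\Delta)=h(\Delta)-F(s+\Delta)+F(s)=\int a\,\gamma(s_g,\Delta_g)\,d\nu\ge0 .$$

**Lemma 4.** After each execution of Step 4,

$$P-P_0+\sum D_t+\frac\alpha2\Gamma(s',\Delta)+\frac\varepsilon4\sum\tau_t\le\alpha\kappa\big(F(0)+\ell\big), \tag{10}$$

where the sums extend over the iterations made so far in the current stage.

*Proof.* Let $y^-$ and $y$ be the points computed at $\tau^-$ and $\tau$. Since $\|y-y^-\|\le2\ell$, each of the three cases of Step 3 gives

$$\tau^-\langle z,y^-\rangle+(\tau-\tau^-)\langle z,y\rangle\le\tau(\beta-\varepsilon/2)+2\ell/N .$$

A stage has at most $k^2$ iterations, and $2k^2/N=\alpha\kappa$. Summing, and using $\Phi(0)=0$, we get

$$\Phi(\Delta)+\sum D_t\le\sum\tau_t(\beta_t-\varepsilon/2)+\alpha\kappa\ell. \tag{11}$$

Write $\Gamma'=\Gamma(s',\Delta)$. By (9) and $\|\Delta\|\le\sum\tau_t$,

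$$\Phi(\Delta)\ge h(\Delta)-(1-\alpha)\Gamma'-\frac\varepsilon8\sum\tau_t-\alpha\kappa F(0).$$

Since $s'_g=s_g+\theta/k$, Lemma 3(i) gives $\Gamma(s,\Delta)\ge(1-\alpha/2)\Gamma'$. Hence

$$F(s+\Delta)-F(s)\le\Phi(\Delta)-\frac\alpha2\Gamma'+\frac\varepsilon8\sum\tau_t+\alpha\kappa F(0).$$

Subtract $\sum\tau_t(\beta_t-\varepsilon/8)$ from both sides and apply (11). ∎

**Theorem 1.** Let $R\subset\mathbb R^n$ be a zonoid of length at most $\ell$, let $T$ be nonempty, convex and compact, and let $0<\varepsilon\le\ell$. With probability one, Algorithm 1 either returns $x\in T$ and $y\in R$ with $\|x-y\|\le\varepsilon$, or correctly reports that $R\cap T=\emptyset$. The expected number of calls is at most $C(\ell/\varepsilon)^{9/10}L^4$.

*Proof.* A pair returned in Step 2 is correct, since all $y_t$ lie in $R$. In Step 4 we have $s+\Delta=\sum\tau_tz_t$, the sum being over the trial. If $P<0$, then (9) gives

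$$h(s+\Delta)<\sum\tau_t\beta_t\le\min_{x\in T}\langle s+\Delta,x\rangle ,$$

so the sets are disjoint.

An iteration evaluates $F$ and $f$ at most $CL$ times. A trial therefore uses at most $Ck^9L^2=O((\ell/\varepsilon)^{9/10}L^4)$ calls. It remains to show that each trial stops the algorithm with probability at least $0.7$, whatever happened before it. In the rest of the proof, $C$ does not depend on $C_0$.

*(a) The choice of $d$.* Put $\omega=a+k^{-4}$. For fixed $g$, the variable $|\langle g,d\rangle|$ has mean at most one and density at most one. Hence $\mathbb E(1/\omega)\le1+\log(1+k^4)$. By Markov's inequality, with probability at least $0.8$,

$$\int a\,d\nu\le10\ell,\qquad\int\frac{d\nu}\omega\le C\ell\log k. \tag{12}$$

Fix such a $d$. Then $F(0)\le20\ell$.

*(b) The number of stages.* The quantity $P$ starts at $F(0)$ and is nonnegative whenever Step 5 is reached. A stage ended by the first test in Step 5 lowers it by at least $\alpha\kappa\ell$. At most $N/k^2=k^6$ other stages are completed, and by (10) each raises it by at most $21\alpha\kappa\ell$. There are thus at most $20/(\alpha\kappa)+21k^6=31k^6$ stages of the first kind. At most $33k^6$ stages are begun.

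Associate with each stage the number $Y=\int a\,\chi(s'_g)\,d\nu$. Given the past, $s'_g$ is uniform modulo $1/k$. So the conditional mean of $Y$ is $2k^{-2}\int a\,d\nu\le20k^{-2}\ell$. With conditional probability at least $0.9$ given $d$,

$$\sum_{\text{stages}}Y\le6600k^4\ell. \tag{13}$$

Assume (12) and (13), and suppose that the trial ends without stopping the algorithm. We shall contradict Lemma 2.

*(c) Most iterations are cuts.* Let $G$ consist of the iterations which are neither first nor last in their stage. It omits at most $66k^6$ indices. Since $k^2\ge C_0^2L/5$, we have $66k^6\le N/M$ when $C_0$ is large.

After any iteration other than the last of its stage, $P>P_0-\alpha\kappa\ell$. Lemma 4 then gives

$$\sum D_t\le22\alpha\kappa\ell,\qquad\Gamma(s',\Delta)\le44\kappa\ell,\qquad\sum\tau_t\le176k^{-6}\ell/\varepsilon<\ell/\varepsilon. \tag{14}$$

The last inequality excludes the second case of Step 3. Hence $y_t$ is a cut for every $t\in G$.

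*(d) The cuts change slowly.* Fix a stage. As in (8), let $u_t$ and $v_t$ represent the points $f(s'+\Delta)$ and $f(\Delta/\kappa)$ which make up $y_t$. For $t\in G$ we may take

$$w_t=(1-\alpha)(u_t-u_{t-1})+\alpha(v_t-v_{t-1}),\qquad|w_t|\le2 .$$

Compare both $u_t$ and $u_{t-1}$ with the right derivative of $\phi$ at $s'_g$. Lemma 3(ii) and (14) yield

$$\int a(u_t-u_{t-1})^2d\nu\le C\big(k\kappa\ell+k^{-2}Y\big)=C\big(k^{-4}\ell+k^{-2}Y\big).$$

Both terms of $\Phi$ are convex, so $D$ dominates the contribution of the second term alone. By (8), that contribution is $\alpha\kappa$ times the integral, against $a\,d\nu$, of the bracket in Lemma 3(iii). Applying this to the two summands of $D_t$ gives

$$\int a(v_t-v_{t-1})^2d\nu\le C\Big(\frac{D_t}{\alpha\kappa}+k^{-2}\ell\Big).$$

Since $\alpha=2/k$ and $\omega=a+k^{-4}$, it follows that

$$\int\omega w_t^2\,d\nu\le C\Big(k^{-4}\ell+k^{-2}Y+k^{-2}\frac{D_t}{\alpha\kappa}\Big).$$

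By (14), the sum over the indices of $G$ in one stage is at most $C(k^{-2}\ell+Y)$. By part (b), the sum over all of $G$ is at most $Ck^4\ell$.

*(e) Conclusion.* Lemma 2 and (12) now give $k^{24}\varepsilon^2\le CL^3k^4\ell^2\log k$. But $k^{20}\varepsilon^2\ge C_0^{20}L^4\ell^2$ and $\log k\le L(1+\log2C_0)$. These inequalities are incompatible when $C_0$ is large. ∎

**Remark.** If each $y_{t+1}$ is simply a contact point for $z$, Lemma 2 with $\omega=1$ gives $O(L^{3/2}\ell/\varepsilon)$ calls. Smoothing at one scale reduces the jumps in Lemma 3(iii) by a factor $k$, but multiplies the cost by about $k$, so it leaves the exponent at one. The gain in Theorem 1 comes from the second scale.

## IV. ALGORITHM FOR PROBLEM 1.

**Algorithm 2.** Let $\varepsilon>0$ and $\delta>0$ be given.

*Step 0:* Set $\lambda^-=\min\Lambda$ and $\lambda^+=\max\Lambda$. Apply Algorithm 1 to $R(\lambda^+)$ and store the returned pair.

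*Step 1:* If $\lambda^+-\lambda^-\le\delta$, stop. Otherwise put $m=(\lambda^-+\lambda^+)/2$, and let $\lambda$ be the largest element of $\Lambda$ not exceeding $m$.

*Step 2:* Apply Algorithm 1 to $R(\lambda)$. If it returns a pair, store that pair and set $\lambda^+=\lambda$. Otherwise let $\lambda^-$ be the least element of $\Lambda$ not below $m$. Go to Step 1.

**Theorem 2 (main theorem).** In Problem 1, suppose that every $R(\lambda)$ is a zonoid of length at most $\ell$. Let $0<\varepsilon\le\ell$ and $\delta>0$.

(i) With probability one, Algorithm 2 returns an $(\varepsilon,\delta)$-solution. The expected number of calls is at most

$$C\Big(\frac\ell\varepsilon\Big)^{9/10}\Big(1+\log\frac\ell\varepsilon\Big)^4\log\Big(2+\frac{\operatorname{diam}\Lambda}\delta\Big),$$

where $C$ is an absolute constant.

(ii) If it is run with $\varepsilon_i\to0$ and $\delta_i\to0$, then almost surely $\lambda_i^\pm\to\hat\lambda$, and every accumulation point of the returned points $x_i$ lies in $T\cap R(\hat\lambda)$.

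*Proof.* (i) Step 0 returns a pair because $R(\max\Lambda)$ meets $T$. The answer "disjoint" in Step 2 implies $\hat\lambda>\lambda$, and hence $\hat\lambda>m$, since $\hat\lambda\in\Lambda$. Thus $\lambda^-\le\min(\hat\lambda,\lambda^+)$ at all times, and the stored pair has $y\in R(\lambda^+)$. Each pass at least halves $\lambda^+-\lambda^-$. The bound follows from Theorem 1.

(ii) Clearly $\limsup\lambda_i^+\le\hat\lambda$. Suppose that $\lambda_i^+\le\hat\lambda-\eta$ infinitely often, for some $\eta>0$. Let $\lambda'$ be the largest element of $\Lambda$ not exceeding $\hat\lambda-\eta$. Then the disjoint compact sets $R(\lambda')$ and $T$ are at distance zero, which is impossible. Hence $\lambda_i^\pm\to\hat\lambda$. The last assertion follows from upper semicontinuity and $\|x_i-y_i\|\to0$. ∎

**Remark.** The algorithm of [1] does not attain this rate, even on a rectangle, because of the familiar zigzagging of the Frank–Wolfe method. Take $T=\{0\}$, $R=[-1,1]\times[0,1]$ and $y_0=(1/2,1/2)$ in [1, Algorithm 3]. The contact points alternate between $(-1,0)$ and $(1,0)$. Put $\rho_i=\|y_i\|^2$. The first coordinate of $y_i$ has absolute value $\rho_i$, and $1/\rho_{i+1}=1/\rho_i+4/(1-\rho_i)$. Thus about $1/(4\varepsilon^2)$ calls are needed.

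## V. A LOWER BOUND.

The following argument adapts the Gaussian matrix method of [20], [21].

**Theorem 3.** Let $\ell/\varepsilon$ exceed a suitable absolute constant. Suppose that a randomized algorithm makes at most $m$ calls and returns an $(\varepsilon,1/2)$-solution with probability at least $2/3$ on every instance covered by Theorem 2, in every dimension, with $\Lambda=\{0,1\}$ and $T$ a point. Then $m\ge C^{-1}(\ell/\varepsilon)^{2/3}$.

*Proof.* Let $n$ be the largest integer with $130000\,n^{3/2}\le\ell/\varepsilon$. We may assume $m\le n/2$ and, by rescaling, $\ell=13n$. Then $\varepsilon\le10^{-4}n^{-1/2}$.

Let $U$ be a standard Gaussian $n\times r$ matrix, where $r=n$ or $r=n-1$. Let $p=(1/100,0,\dots,0)$, and put

$$T=\{p\},\qquad R(0)=\{Uv:\|v\|\le1\},\qquad R(1)=R(0)+[0,p].$$

For a standard Gaussian vector $\xi$ we have $\|U^Ts\|=\sqrt{\pi/2}\,\mathbb E_\xi|\langle s,U\xi\rangle|$. Hence $R(0)$ is a zonoid of length at most $\sqrt{\pi/2}\|U\|_F$. With probability at least $0.99$ we have $\|U\|_F\le10n$, and then both lengths are at most $\ell$.

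If $r=n$, then $p\in R(0)$ exactly when the first row of $U$ is at distance at least $1/100$ from the span of the other rows. This distance is the absolute value of a standard Gaussian variable, so the event has probability at least $0.99$. On this event a solution must have $\lambda^+=0$.

If $r=n-1$, the unit normal to the range of $U$ is uniformly distributed, and the absolute value of its first coordinate has density at most $\sqrt n$. So $\operatorname{dist}(p,R(0))>10^{-4}n^{-1/2}$ with probability at least $0.99$. On this event a solution must have $\lambda^+=1$. The two laws of the output therefore differ by at least $0.3$ in total variation.

A call can be answered from the product $UU^Ts$. Give the algorithm these products. By linearity, we may take its queries $s_1,\dots,s_m$ to be orthonormal. Let $q_1,\dots,q_m$ be the Gram–Schmidt vectors of $U^Ts_1,\dots,U^Ts_m$. Then

$$Uq_i=\rho_is_i+c_i,\qquad c_i\perp s_1,\dots,s_i,\qquad UU^Ts_i=\sum_{j\le i}\langle Uq_j,s_i\rangle Uq_j ,$$

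with $\rho_i>0$. Thus the pairs $(\rho_i,c_i)$ and the random seed determine all the answers.

By induction, conditionally on $U^Ts_j$ and $Uq_j$ for $j<i$, the compression of $U$ to the orthogonal complements of these $s_j$ and $q_j$ is standard Gaussian. Hence, given the past, $\rho_i^2$ has law $\chi^2_{r-i+1}$, and $c_i$ is an independent standard Gaussian vector in $\{s_1,\dots,s_i\}^\perp$. The two cases differ only in these degrees of freedom.

The relative entropy of $\chi^2_j$ with respect to $\chi^2_{j-1}$ is the first-order Taylor remainder of the log-gamma function between $j/2$ and $(j-1)/2$, and is at most $C/j$. By the chain rule and Pinsker's inequality, the total variation distance is at most $C\sqrt{m/n}$. Therefore $m\ge n/C$. ∎

## VI. OPTIMAL CONTROL PROBLEMS.

The point $y$ returned by Algorithm 1 is a convex combination of contact points. The same combination of the corresponding controls is admissible and reaches $y$.

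**Continuous minimum time.** Consider $\dot x=Ax+bu$ with $x(0)=0$, $|u|\le1$ and constant $A$, $b$. Suppose that $T$ can be reached by time $t_{\max}$. After reversing time in the control,

$$R(t)=\Big\{\int_0^te^{A\sigma}b\,u(\sigma)\,d\sigma:|u|\le1\Big\}.$$

These are increasing zonoids of length at most $\ell=t_{\max}\max_{0\le\sigma\le t_{\max}}\|e^{A\sigma}b\|$. A call amounts to computing one bang-bang extremal.

Run Algorithm 2 with $\delta=\varepsilon t_{\max}/\ell$, and truncate the integral representing $y$ at $\lambda^-$. This moves $y$ by at most $\varepsilon$. We obtain an admissible control which comes within $2\varepsilon$ of $T$ no later than the optimal time. The expected number of calls is $O((\ell/\varepsilon)^{9/10}L^5)$, whatever the order of the system.

**Discrete minimum time.** For a horizon $H$ the terminal state is $r_0+\sum_{j=1}^Hr_ju^j$, with $|u^j|\le1$. The reachable set is a zonoid of length $\sum_{j=1}^H\|r_j\|$. Theorem 1 applies to each horizon, and Theorem 2 applies on a finite range of horizons when these sets increase.

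**Minimum energy and minimum fuel.** Fix $H$, and let the cost be $\sum e(u^j)$, where $e(u)=u^2$ or $e(u)=|u|$. Suppose that the problem is feasible and that $\rho=H^{-1}\sum_{j=1}^H\|r_j\|>0$. Let $Z\subset\mathbb R^{n+1}$ consist of the points

$$(r_0,0)+\sum_{j=1}^H\int_0^1\Big[u_j^+(\sigma)\big(r_j,\rho e'(\sigma)\big)+u_j^-(\sigma)\big(-r_j,\rho e'(\sigma)\big)\Big]d\sigma,\qquad0\le u_j^\pm\le1 .$$

This is a zonoid of length at most $2H\rho$. Put $u^j=\int_0^1(u_j^+-u_j^-)\,d\sigma$. Since $e'$ is nonnegative and nondecreasing on $(0,1)$, the last coordinate is at least $\rho\sum e(u^j)$. Every admissible control has a representation with equality, obtained from the indicators of $[0,|u^j|]$.

The control problem is therefore Problem 1 with target $T\times\{0\}$, $\Lambda=[0,H]$ and $R(\lambda)=Z-\{0\}\times[0,\rho\lambda]$. Theorem 2 applies with $\ell=3H\rho$, calls being made to these augmented sets. It yields an admissible control with terminal error at most $\varepsilon$ and cost at most $\hat\lambda+\delta+\varepsilon/\rho$.

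## VII. CONCLUSION.

For zonoid reachable sets of bounded length, the convergence theorem of Meyer and Polak has been strengthened, by means of a different algorithm, to a dimension-free bound on the expected number of calls. Up to logarithmic factors, the best exponent of $\ell/\varepsilon$ lies between $2/3$ and $9/10$. We have not closed this gap. The constants obtained are large and the work between calls has not been counted, so no claim is made about running time in practice.
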